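# Size of a Pooling Design and Bias of Loopy Belief Propagation: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study loopy belief propagation (BP) for noisy group testing with large pools. In a packing design two pools share at most one clone, and the leading term of the weak-signal expansion of the BP bias vanishes. We ask whether the bias itself is small for every clone when the signal is not weak. The answer depends on the number $m$ of pools. Let each pool contain $d$ clones, let each clone lie in at most $k$ pools, and let the prevalence be of order $1/d$. We find an explicit exponent $\gamma_*\in(2,\infty]$ with the following properties. On every packing design with $m\le d^\kappa$, where $1<\kappa<1+\gamma_*$, BP has with high probability a fixed point whose relative bias is at most $d^{-1+(\kappa-1)/\gamma_*+o(1)}$. When $\gamma_*$ is finite, this rate is attained. For $\kappa>1+\gamma_*$ there are packing designs on which every fixed point has relative bias bounded away from zero, although the first sweep of BP is asymptotically exact.

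## 1. Introduction

In DNA library screening, groups of clones called *pools* are assayed, and the positive clones are inferred from noisy readings. The probabilistic approach ranks the clones by their marginal posterior probabilities. Knill et al. (1996) computed these by Markov chain Monte Carlo, and Uehara and Jimbo (2009) approximated them by loopy BP. The difference between the BP output and the posterior is called the *bias*.

Kanamori, Uehara and Jimbo (2010) related the bias to the pooling design through the expansion of Ikeda et al. (2004). They showed that its dominant term vanishes for packing designs, and in general they bounded this term by the largest overlap of two pools. This led them to recommend balanced incomplete block designs (BIBDs). Their analysis does not bound the remaining terms.

We ask whether small overlap controls the whole bias. Loops leave an error of order $1/d$ in the BP equation of each pool. The issue is whether errors from many pools can accumulate on a few. We show that they can, and we determine how many pools this takes.

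- Theorem 1 bounds the bias for all designs with small overlap and polynomially many pools, without assumptions on girth or signal strength. For every channel, it shows that BP has an asymptotically exact fixed point on all packing designs with $m\le d^3$.
- Theorem 2 constructs packing designs that attain the exponent of Theorem 1. Beyond $m=d^{1+\gamma_*}$, every fixed point is wrong by a constant factor for some clone. The bias correction of Kanamori et al. (2010) is identically zero on these designs.

BP for group testing has been studied experimentally (Sejdinovic and Johnson, 2010; Coja-Oghlan et al., 2021), and rigorous work has concentrated on particular random designs (Coja-Oghlan et al., 2024). General guarantees usually rest on uniqueness or contraction conditions (Tatikonda and Jordan, 2002; Mooij and Kappen, 2007). Loop expansions describe the corrections to BP (Montanari and Rizzo, 2005; Chertkov and Chernyak, 2006; Mori and Tanaka, 2012). Jenssen et al. (2026a,b) justify BP formulas for hard-core models on hypergraphs of large degree and small codegree. Our results concern individual posterior marginals, and they extend to the range where the averaged BP recursion expands in the maximum norm.

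The closest analogue we know concerns random matchings. Kahn and Kim (1998) proved that the tree prediction holds at every vertex of a regular graph of large degree. Lee (2024) disproved this for linear hypergraphs, using examples that are very large compared with their degree; see Lee (2026) for averaged results at polynomial degree. Like Lee, we amplify a perturbation through an unstable layered recursion. In our setting the perturbation is BP's own error, the true posterior does not follow it, and the necessary size is determined up to a factor $d^{o(1)}$.

The paper is organized as follows. Section 2 describes the model, and Section 3 compares the BP equations with the exact posterior. Section 4 proves the upper bound, and Section 5 constructs designs with large bias. Section 6 contains concluding remarks. Three calculations are deferred to the appendices.

## 2. Preliminaries of group testing with large pools

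A pool $r$ is a set of clones, and $\partial j$ is the set of pools containing clone $j$. A *design* consists of $m$ pools with
$$|r|=d,\qquad 1\le|\partial j|\le k,\qquad |r\cap s|\le\lambda\quad(r\ne s).$$
It is a *packing design* if $\lambda=1$. Put $\varepsilon=\lambda/d$ and $\mu=c/d$.

The labels $X_j\in\{0,1\}$ are independent, with $\mathbb P(X_j=1)=p=1-e^{-\mu}$. We write $w=p/(1-p)$ and $Z_r=\max_{j\in r}X_j$. Given the labels, the observations $S_r$ are independent and $S_r$ has law $P_{Z_r}$. Here $P_0\ne P_1$ are strictly positive distributions on a finite set. We fix $k\ge2$, $c>0$, $P_0$ and $P_1$, and let $d\to\infty$. The marginal posterior is $q_j=\mathbb P(X_j=1\mid S)$. For a set $A$ of pools, $S_A$ and $S_{-A}$ denote the observations inside and outside $A$.

For $t\ge0$ define
$$Q_t=e^{-t}P_0+(1-e^{-t})P_1,\qquad U_r(t)=P_1(S_r)/Q_t(S_r).$$
The function $U_r$ is bounded above and away from zero, and $U_r'=U_r(1-U_r)$. Put
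$$u_r=U_r(c),\qquad v_r=u_r-1,\qquad h_r=u_rv_r.$$
Since $S_r$ has law $Q_c$, we have $\mathbb Eu_r=1$. Define
$$\chi=\mathbb Ev_r^2=\mathbb Eh_r>0,\qquad \nu=\mathbb E[u_rv_r^2]>0,\qquad g=c\chi .$$
The inequality $Q_c\ge(1-e^{-c})P_1$ gives $g\le c/(e^c-1)<1$.

We always assume that $m\le d^\kappa$ and $\varepsilon\le d^{-1/\kappa}$ for some fixed $\kappa$. Constants $C$ do not depend on $d$ or on the design. An event has *overwhelming probability* if its complement has probability smaller than every power of $1/d$.

Following Erdős et al. (2013), we write $Y\prec a$, or $Y=O_\prec(a)$, if $|Y|\le d^\theta a$ with overwhelming probability for every fixed $\theta>0$. All such bounds are uniform, so they hold simultaneously for polynomially many variables. Our variables are polynomially bounded, so by Markov's inequality the bounds pass to conditional expectations.

Let $W$ and $M$ be the symmetric matrices with zero diagonal and off-diagonal entries
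$$W_{rs}=\mu|r\cap s|,\qquad M_{rs}=\mu\sum_{j\in r\cap s}\ \prod_{s'\in\partial j\setminus\{r,s\}}u_{s'} .$$
Their entries are $O(\varepsilon)$ and their row sums are $O(1)$. We also use $D=\operatorname{diag}(h_r-\chi)$ and
$$\Lambda_s=\Big(\frac{P_1(S_s)}{P_0(S_s)}\Big)^{1-Z_s},\qquad T_r=\mu\sum_{j\in r}\prod_{s\in\partial j\setminus r}\Lambda_s .$$
The notation $\|\cdot\|_\gamma$ denotes both the $\ell_\gamma$ norm and the induced operator norm.

**Lemma 1.** *The quantities $T_r-c$, $\|M-W\|_2$ and $\|WDW\|_2$ are $O_\prec(\sqrt\varepsilon)$. The averages of $T_r-c$ and $h_r-\chi$ over a fixed set $V$ of pools are $O_\prec(|V|^{-1/2}+\varepsilon)$.*

*Proof.* We use the matrix Freedman inequality (Tropp, 2011). If symmetric $n\times n$ martingale differences satisfy $\|\xi_i\|_2\le a$ and $\|\sum_i\mathbb E_{i-1}\xi_i^2\|_2\le\sigma^2$, then
$$\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|_2\ge x\Big)\le2n\exp\Big(-\frac{x^2}{2\sigma^2+2ax/3}\Big).$$
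Let $Y$ be a scalar or symmetric $m\times m$ function of the pairs $(Z_s,S_s)$. Suppose that changing the pair at $s$ changes $Y$ by $\Delta$, where $\Delta^2\preceq A_s$ and $A_s$ is deterministic. Expose the labels and the independent noise variables of the pools one at a time. A noise variable contributes at most $A_s$ to the conditional variance, and $X_j$ contributes at most $pk\sum_{s\in\partial j}A_s$. The total is at most $(1+kc)\sum_sA_s$, and each increment has norm at most $k\|\sum_sA_s\|_2^{1/2}$. Hence
$$\|Y-\mathbb EY\|_2\prec\Big\|\sum_sA_s\Big\|_2^{1/2}.$$

For $T_r$ take $A_s=CW_{rs}^2$. For the two averages take $A_s=C|V|^{-2}(1_{s\in V}+\sum_{r\in V}W_{rs})^2$. For $WDW$ take $A_s=C\varepsilon W_sW_s^\top$, where $W_s$ is column $s$ of $W$. For $M$, the $r$th absolute row sum of $\Delta$ is at most $CW_{rs}$, so Cauchy–Schwarz allows $A_s=C\varepsilon\operatorname{diag}(W_s)$.

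It remains to compute the means. The pairs $(Z_s,S_s)$ of boundedly many pools are independent up to $O(\varepsilon)$ in total variation, because their shared clones are all negative with probability $1-O(\varepsilon)$. Since $\mathbb E\Lambda_s=\mathbb Eu_s=1$, we obtain $\mathbb ET_r=c+O(\varepsilon)$ and $\mathbb EM_{rs}=W_{rs}(1+O(\varepsilon))$. Finally, $\mathbb ED=0$. ∎

## 3. Loopy belief propagation and the exact posterior

Let $e^{-t_{r\to j}}$ be the BP estimate of the probability that all clones of $r\setminus j$ are negative. A *fixed point* of BP is a nonnegative solution of
$$t_{r\to j}=t_r-\log\Big(1+w\prod_{s\in\partial j\setminus r}U_s(t_{s\to j})\Big),\tag{1}$$
$$t_r=\sum_{j\in r}\log\Big(1+w\prod_{s\in\partial j\setminus r}U_s(t_{s\to j})\Big).\tag{2}$$
Its output $\bar q_j$ has odds $w\prod_{r\in\partial j}U_r(t_{r\to j})$. Thus every fixed point satisfies
$$\bar q_j=\mu\prod_{r\in\partial j}U_r(t_r)\,(1+O(\mu)),\qquad t_r=\mu\sum_{j\in r}\prod_{s\in\partial j\setminus r}U_s(t_s)+O(\mu).\tag{3}$$
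All posterior probabilities are of order $\mu$, so we measure the bias relatively:
$$\operatorname{Bias}=\max_j|\bar q_j/q_j-1| .$$

The exact counterparts of the BP variables are
$$\tau_r=-\log\mathbb P(Z_r=0\mid S_{-r}),\qquad\pi_{j\to r}=\mathbb P(X_j=1\mid S_{-r}).$$
Put $\delta_r=\tau_r-c$.

**Lemma 2.** *The following hold.*

*(a) $\tau_r=\mathbb E[T_r\mid S]+O_\prec(\varepsilon)$. In particular, $\delta_r\prec\sqrt\varepsilon$.*

*(b) If $|A|\le k$, there are functions $\tau_r^A=\tau_r+O_\prec(\varepsilon)$ of $S_{-A}$, for $r\in A$, such that*
$$\mathbb P(S_A=\sigma\mid S_{-A})=\prod_{r\in A}Q_{\tau_r^A}(\sigma_r)+O_\prec(\varepsilon).$$

*(c) Up to factors $1+O_\prec(\varepsilon)$, we have $q_j=\mu\prod_{s\in\partial j}U_s(\tau_s)$ and $\pi_{j\to r}=\mu\prod_{s\in\partial j\setminus r}U_s(\tau_s)$.*

*(d) $\tau_r=\sum_{j\in r}\pi_{j\to r}+O_\prec(\varepsilon)$.*

The proof is given in Appendix A. One sweep of BP from the prior messages uses $t_{r\to j}=c-\mu$. By (a) and (c), **this first sweep has relative bias $O_\prec(\sqrt\varepsilon)$ on every design.**

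We now eliminate the messages. Suppose that $\|t-c\|_\infty\le c/2$. For each $j$, the equations (1) define a contraction with constant $O(\mu)$. Their unique solution is smooth in $t$, with $t_{r\to j}=t_r+O(\mu)$ and $\partial t_{r\to j}/\partial t_s=1_{r=s}+O(\mu)$. Substituting it in (2) turns the BP equations into $t=F(t)$.

Put $K=M\operatorname{diag}(h)$. Since $U_s'(c)=-h_s$, for all $r,s$ we have
$$\Big|\frac{\partial F_r}{\partial t_s}+K_{rs}\Big|\le C\mu\sum_{j\in r\cap s}\Big(\mu+\max_{s'\in\partial j}|t_{s'}-c|\Big).\tag{4}$$
Define the *residual* $R=F(\tau)-\tau$, setting $R=0$ on the negligible event that $F(\tau)$ is undefined. Lemma 2 gives $\|R\|_\infty\prec\varepsilon$. For $y=t-\tau$, the BP equations become
$$(I+K)y=R+\mathcal N(y),\qquad \mathcal N(y)=F(\tau+y)-F(\tau)+Ky.\tag{5}$$
By (4), with absolute values and products taken entrywise,
$$|\mathcal N(y)|\le C(I+W)\big[(\mu+\|\delta\|_\infty+|y|)\,|y|\big].\tag{6}$$

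## 4. Upper bound of the bias

For $\gamma\ge2$ write $f_a^*=\operatorname{sgn}(f_a)|f_a|^{\gamma-1}$, and define
$$\beta_\gamma=\max_{0\ne f\in\mathbb R^k}\frac{-\sum_{a\ne a'}f_a^*f_{a'}}{\sum_a|f_a|^\gamma},\qquad \gamma_*=\sup\{\gamma\ge2:\ g\beta_\gamma<1\}.\tag{7}$$
The exponent $\gamma_*$ depends only on $k$ and $g$. Appendix B proves the following properties.

**Lemma 3.** *(a) We have $g\beta_\gamma<1$ for $2\le\gamma<\gamma_*$, and $g\beta_\gamma>1$ for $\gamma>\gamma_*$.*

*(b) If $(k-1)g\le1$, then $\gamma_*=\infty$. Otherwise*
$$2<\frac{2(k-2)}{k-1-1/g}\le\gamma_*<\infty .$$

*(c) For fixed $k\ge3$, $\gamma_*\to2$ as $g\to1$.*

**Theorem 1.** *Let $2\le\gamma<\gamma_*$ and fix $\kappa\ge1$. There is $\eta>0$ such that the following holds for every design with*
$$m\le d^\kappa,\qquad \varepsilon_\gamma:=\varepsilon(1+m\varepsilon)^{1/\gamma}\le d^{-1/\kappa}.$$
*With overwhelming probability, BP has exactly one fixed point with $\|t-c\|_\infty\le\eta$. This fixed point satisfies $\operatorname{Bias}\prec\varepsilon_\gamma$.*

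The proof rests on a stability estimate for the linearized equation.

**Lemma 4.** *If $2\le\gamma<\gamma_*$, then $\|(I+K)^{-1}\|_\gamma\le C$ with overwhelming probability.*

*Proof.* Apply (7) to the pools of each clone, padding with zeros if necessary. For $f\in\mathbb R^m$ this gives
$$\langle f^*,Wf\rangle=\mu\sum_j\sum_{r\ne s\in\partial j}f_r^*f_s\ge-c\beta_\gamma\|f\|_\gamma^\gamma .$$
By Hölder's inequality, $G=(I+\chi W)^{-1}$ exists and $\|G\|_\gamma\le(1-g\beta_\gamma)^{-1}$.

The matrices $M-W$ and $WDW$ have bounded $\ell_\infty$ norms. By Lemma 1 and the Riesz–Thorin theorem, their $\ell_\gamma$ norms are $O_\prec(\varepsilon^{1/\gamma})$. Now
$$I+K=(I+\chi W)(I+GWD)+(M-W)\operatorname{diag}(h).$$
Since $G$ commutes with $W$, the matrix $(GWD)^2=G(WDW)GD$ has small norm. Hence $I+GWD$ has the bounded inverse $(I-GWD)(I-(GWD)^2)^{-1}$. The term containing $M-W$ is a small perturbation. ∎

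*Proof of Theorem 1.* Use the norm $\|x\|_\circ=\|x\|_\infty+\varepsilon^{1/\gamma}\|x\|_\gamma$. The entries of $K$ are $O(\varepsilon)$ and its absolute row sums are bounded, so $\|Kx\|_\infty\le C\varepsilon^{1/\gamma}\|x\|_\gamma$. Lemma 4 and the identity $(I+K)^{-1}=I-K(I+K)^{-1}$ show that $(I+K)^{-1}$ is bounded in this norm.

On the cube $\|\tau+y-c\|_\infty\le\eta$, the Jacobian of $\mathcal N$ has absolute row and column sums $O(\mu+\eta)$, by (4). For small $\eta$, the map
$$\Phi(y)=(I+K)^{-1}(R+\mathcal N(y))$$
therefore has Lipschitz constant at most $1/2$ on the cube. This proves uniqueness.

Moreover, $\|\Phi(0)\|_\circ\le C\|R\|_\circ\prec\varepsilon_\gamma$. The ball of radius $2\|\Phi(0)\|_\circ$ about zero lies in the cube and is mapped into itself, so it contains a solution of (5). Thus $\|t-\tau\|_\infty\prec\varepsilon_\gamma$, and comparing (3) with Lemma 2(c) completes the proof. ∎

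**Example 1.** A BIBD with block size $k$ satisfies $\lambda(m-1)=d(k-1)$. Hence $m\varepsilon=O(1)$, and the bias is $O_\prec(1/m)$ for every fixed $\lambda$. More generally, since $\gamma_*>2$, the bias tends to zero for every channel whenever $m\le(d/\lambda)^3$ and $\varepsilon$ is polynomially small.

**Example 2.** The largest experiment of Kanamori et al. (2010) has $k=4$, $d=64$, $p=0.002$ and
$$P_0=(0.871,\,0.016,\,0.035,\,0.078),\qquad P_1=(0.05,\,0.11,\,0.27,\,0.57).$$
These values give $c\approx0.128$ and $g\approx0.38$. Thus $(k-1)g>1$, and Lemma 3 gives $10<\gamma_*<\infty$.

## 5. Packing designs with large bias

**Theorem 2.** *Suppose that $(k-1)g>1$. Let $0<\alpha\le1$ and $\kappa>1+\alpha\gamma_*$. There is $\eta_0>0$ such that, for every large $d$, some packing design with $m\le d^\kappa$ has the following property. With overwhelming probability, every BP fixed point satisfies*
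$$\operatorname{Bias}\ge\eta_0\,d^{\alpha-1}.$$

For $1<\kappa<1+\gamma_*<\infty$, the two theorems show that the bias of the best fixed point, on the worst packing design with $m\le d^\kappa$, is
$$d^{-1+(\kappa-1)/\gamma_*+o(1)}.$$
For $\kappa>1+\gamma_*/2$, all fixed points can be less accurate than the first sweep. For $\kappa>1+\gamma_*$, their bias need not tend to zero. Since $g\to1$ when the noise and then $c$ tend to zero, Lemma 3(c) shows that the exponent $3$ in Example 1 is the best one valid for all channels and all $c$, for every $k\ge3$.

The design consists of layers of increasing size. Short loops in one large layer create a systematic residual, which the BP equations amplify toward the smallest layer.

### 5.1 Choice of parameters

Choose $\gamma>\gamma_*$ with $1+\alpha\gamma<\kappa$. By Lemma 3, some $f$ makes the quotient in (7) larger than $1/g$. By continuity and scaling we may take $f_a=(-z)^{n_a}$, where $0<z<1$ and the $n_a$ are distinct integers in an interval $[0,b]$. Let $\beta$ be the quotient of this vector, and put
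$$\phi=\frac1{g\beta}<1,\qquad B=z^{-\gamma},\qquad\Omega=\sum_aB^{-n_a},\qquad\omega_a=\frac{B^{-n_a}}{\Omega}.$$
Since $\omega_af_{a'}/f_a=f_a^*f_{a'}/\|f\|_\gamma^\gamma$, the Laurent polynomial
$$\mathsf a(\zeta)=1+g\phi\sum_{a\ne a'}\omega_a\zeta^{n_{a'}-n_a}$$
vanishes at $-z$. Choose $\rho\in(z,\sqrt z)$ close to $z$, and $0<\theta<1/4$, so that $\mathsf a$ has no zero of modulus $\rho$ and
$$1+2\theta+\alpha\gamma\frac{\log z}{\log\rho}<\kappa .\tag{8}$$
Let $L=\lfloor\alpha\log d/\log(1/\rho)\rfloor$. Then $\mu\rho^{-L}\asymp d^{\alpha-1}$.

For constants $0<\phi'<1-\phi$ and $b_0\ge b$, put $l_0=L-b_0$. Define a matrix $\mathsf A$, indexed by $0\le l\le L$, by
$$(\mathsf A\xi)_l=\xi_l+g\phi\sum_{a:\,0\le l-n_a\le L-b}\omega_a\sum_{a'\ne a}\xi_{l-n_a+n_{a'}}+g\phi'1_{l=l_0}\xi_l .$$
Let $\mathsf A_\infty$ be the operator on sequences indexed by $\mathbb Z$ obtained by dropping the restriction on $a$ and the last term. The two operators have the same rows and columns for $b\le l\le L-b$, $l\ne l_0$. The Laurent series of $1/\mathsf a$ converges absolutely on $|\zeta|=\rho$. Hence $\mathsf A_\infty$ has a bounded inverse for the norm $\sup_l\rho^{-l}|\xi_l|$.

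**Lemma 5.** *If $\phi'$ is small and $b_0$ is large, there is a vector $\psi$ with $|\psi_l|\le Cz^{-l}$ and $|\psi_{l_0}|\ge z^{-l_0}/2$ such that, for all $\xi$,*
$$\Big|\sum_l\psi_l(\mathsf A\xi)_l\Big|\le C\max_{l<b}|\xi_l| .$$

*Proof.* The matrix $\mathsf A$ is self-adjoint for the weights $B^l$. Its middle term contributes
$$\frac{g\phi}{\Omega}\sum_{i=0}^{L-b}B^i\Big[\Big(\sum_a\xi_{i+n_a}\Big)^2-\sum_a\xi_{i+n_a}^2\Big]\ge-g\sum_lB^l\xi_l^2$$
to the quadratic form. Hence $(\mathsf A^\top)^{-1}$ has norm at most $(1-g)^{-1}$ for the weights $B^{-l}$.

Put $\psi_l^0=(-z)^{-l}$. Since $\mathsf a(-z)=0$, the vector $\mathsf A^\top\psi^0$ has three parts: one of size $O(1)$ on $l<b$, one of size $g\phi'z^{-l_0}$ at $l_0$, and one of size $O(z^{-L})$ on $l>L-b$. Obtain $\psi$ from $\psi^0$ by subtracting the image of the last two parts under $(\mathsf A^\top)^{-1}$. With $z_1=z\sqrt B>1$, we get
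$$|\psi_l-\psi_l^0|\le C'z^{-l}\big(\phi'z_1^{\,l-l_0}+z_1^{\,l-L}\big),$$
where $C'$ is independent of $\phi'$ and $b_0$. It suffices to require $C'(\phi'+z_1^{-b_0})\le1/2$. ∎

We fix $\phi'$, $b_0$ and $\psi$ as in the lemma.

### 5.2 Construction of the design

Put $N=d^{1+\theta}$ and $d'=\lfloor\phi'd\rfloor$. Take disjoint layers of pools $V_0,\dots,V_L$ with $|V_l|=NB^l+O(d)$ and $d'$ dividing $|V_{l_0}|$. Insert three kinds of clones.

1. For $0\le i\le L-b$, generate $\lfloor\phi dNB^i/\Omega\rfloor$ clones of *type $i$*. Each chooses one pool uniformly from each layer $V_{i+n_a}$, with all choices independent. Discard a clone if it shares two pools with an earlier one.
2. Split $V_{l_0}$ into *groups* of $d'$ pools. For each pair of pools in a group, add a clone lying in exactly that pair.
3. Fill every pool to size $d$ with clones that lie in no other pool.

A clone from step 1 has at most one pool in each layer, so the result is a packing design. By the Chernoff bound, with overwhelming probability step 1 generates at most $(\phi+o(1))d$ clones in each pool. Step 3 then adds at least one clone to every pool.

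For $a\ne a'$, let $W^{i,a,a'}$ be the contribution of the type $i$ clones to the block $V_{i+n_a}\times V_{i+n_{a'}}$ of $W$. With overwhelming probability,
$$\Big\|W^{i,a,a'}-\frac{c\phi\,\omega_a}{|V_{i+n_{a'}}|}\mathbf 1\mathbf 1^\top\Big\|_2=O(d^{-\theta}).\tag{9}$$
To see this, consider the block before any clone is discarded. It is a sum of independent matrices of norm $\mu$ with total variance $O(\mu)$, and its mean is within $O(d^{-\theta})$ of the displayed matrix. The matrix Freedman inequality, applied to the symmetric dilation, bounds its fluctuation by $O_\prec(d^{-1/2})$.

As long as no pool has more than $d$ clones, the next clone both enters a given pool of $V_l$ and is discarded with conditional probability $O(d^{-\theta}/|V_l|)$. Only $O(d|V_l|)$ clones can enter this layer. By Freedman's inequality, each pool therefore loses $O(d^{1-\theta})$ clones. This changes the row and column sums by $O(d^{-\theta})$ and proves (9).

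Fix a design with these properties. From now on, probability refers only to the labels and observations.

For a vector $x$ indexed by pools, let $\bar x_l$ be its mean on $V_l$ and $[x]_l$ its root mean square there. Put $[x]_l^+=\max_{|l'-l|\le b}[x]_{l'}$. Layers within distance $b$ have comparable sizes. Hence (9) shows that on $V_l$,
$$Wx=c\phi\sum_{a:\,0\le l-n_a\le L-b}\omega_a\sum_{a'\ne a}\bar x_{l-n_a+n_{a'}}+c\phi'1_{l=l_0}\hat x+\text{error},\tag{10}$$
where $\hat x$ replaces each entry by its group average, and the error has root mean square $O(d^{-\theta})[x]_l^+$.

### 5.3 The mean residual

Put $\Gamma_{rs}=\mathbb E[\delta_r\delta_s]$. The next identity is proved in Appendix C.

**Lemma 6.** *In every packing design,*
$$\mathbb E[h_rR_r]=\mu\sum_{j\in r}\Big[\chi\Big(\nu+\frac\chi2\Big)\sum_{s\in\partial j\setminus r}\Gamma_{rs}+\chi^3\sum_{\{s,s'\}\subseteq\partial j\setminus r}\Gamma_{ss'}\Big]+O_\prec(\mu^{3/2}).$$

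The coefficient $\chi(\nu+\chi/2)$ is positive for every channel. This allows the groups to produce a nonzero residual.

**Lemma 7.** *Let $\Theta=\sum_l\psi_l\overline{(hR)}_l$, where $hR$ is the entrywise product. For large $d$,*
$$\mathbb P\big(|\Theta|\ge\mu z^{-L}/C\big)\ge d^{-\theta/2}.$$

*Proof.* Average Lemma 6 over $V_l$. The clones of step 3 contribute nothing to the sum. Those of step 1 contribute boundedly many terms of the form $|V_l|^{-1}\mathbb E[\delta^\top W^{i,a,a'}\delta]$. Lemmas 1 and 2(a) give $\bar\delta_{l'}\prec N^{-1/2}$ for every layer, while $\|\delta\|_\infty\prec\sqrt\mu$. By (9), each such term is $O_\prec(d^{-\theta}\mu)$.

The clones of step 2 occur only for $l=l_0$. They contribute $\chi(\nu+\chi/2)$ times the average over groups of
$$\mu d'\,\mathbb E\hat\delta^2+O_\prec(\mu^2).$$
We claim that $\mathbb E\hat\delta^2\ge\mu/C$. Let $r\ne s$ be in the same group. Given $Z_r=0$, the observation $S_s$ has law $Q_{c-\mu}$. Therefore
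$$\mathbb E[e^{-\delta_r}v_s]=\mathbb E[v_s\mid Z_r=0]=-\chi w .$$
Lemma 2(b), with $A=\{r,s\}$, gives $\mathbb E[\delta_r^2v_s]\prec\mu^{3/2}$. Expanding the exponential yields $\mathbb E[\delta_rv_s]=\chi\mu+O_\prec(\mu^{3/2})$. The diagonal terms have total weight $1/d'$ in the group average, so
$$\mathbb E[\hat\delta\hat v]=\chi\mu+O_\prec(\mu^{3/2}).$$
Distinct $v_r$ have covariance $O(\mu)$, so $\mathbb E\hat v^2=O(\mu)$. Cauchy–Schwarz proves the claim.

Lemma 5 now gives $|\mathbb E\Theta|\ge\mu z^{-L}/C$. On the other hand, $\Theta\prec\mu z^{-L}$. These two bounds imply the assertion, after increasing $C$. ∎

### 5.4 Proof of Theorem 2

Take $\lceil d^\theta\rceil$ disjoint copies of the design. By (8), they have at most $d^\kappa$ pools in total. The copies are independent, so with overwhelming probability one of them satisfies
$$|\Theta|\ge\mu z^{-L}/C.\tag{11}$$
Both the posterior and the BP equations factor over the copies, and we work in this one. All exceptional events below depend only on $S$, so the argument covers every fixed point at once.

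Suppose that a fixed point has $\operatorname{Bias}<\eta_0d^{\alpha-1}$. Every pool contains a clone lying in no other pool. For this clone, (3) and Lemma 2(c) give
$$U_r(t_r)-U_r(\tau_r)=O(\operatorname{Bias})+O_\prec(\mu).$$
The second formula in (3) and Lemma 2(c),(d) then show that $y=t-\tau$ satisfies
$$\|y\|_\infty\le\eta d^{\alpha-1}\le\eta,$$
where $\eta=C\eta_0$ is as small as we wish. In particular, (5) applies.

*The layer equations.* Put $x=hy$ entrywise, and write (5) as
$$y=R-Wx+\mathcal E,\qquad\mathcal E=\mathcal N(y)-(M-W)x.\tag{12}$$
By (6) and Lemma 1, we have $[\mathcal E]_l\le C\eta[y]_l^+$, and the mean of $|\mathcal E|$ on $V_l$ is $O(d^{-\theta}[y]_l^++([y]_l^+)^2)$. The layer and group averages of $h$ are $\chi+O_\prec(d^{-1/2})$. Multiplying (12) by $h$, averaging, and using (10), we obtain
$$(\mathsf A\bar x)_l=\overline{(hR)}_l+O\big(d^{-\theta}[y]_l^++([y]_l^+)^2\big).\tag{13}$$
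Equations (10) and (12) also give, for $l\ne l_0$,
$$[y]_l\le\|R\|_\infty+C\max_{|l'-l|\le b}|\bar x_{l'}|+C\eta[y]_l^+ .\tag{14}$$

*Decay along the layers.* Lemma 4 with exponent $2$, together with (5) and (6), gives $\|y\|_2\le C\|R\|_2\prec\mu|V_L|^{1/2}$. Consequently,
$$[y]_l\prec\mu\qquad(l\ge l_0-b).\tag{15}$$
Let $H=\max_l\rho^{-l}[y]_l$, and extend $\bar x$ by zero to $\mathbb Z$. The sequence $\mathsf A_\infty\bar x$ is supported on $[-b,L+b]$. It is $O(\|y\|_\infty)$ for $l<b$, and $O_\prec(\mu)$ for $l\ge l_0$ by (15). In between it is $O(\|R\|_\infty+\eta[y]_l^+)$ by (13). Inverting $\mathsf A_\infty$ and using (14) and (15), we find
$$H\le C\|y\|_\infty+C\eta H+O_\prec(\mu\rho^{-L}).$$
For small $\eta$ this gives $H\prec\mu\rho^{-L}$. Since $\mu\rho^{-L}=O(1)$, also $H^2\prec\mu\rho^{-L}$.

*The contradiction.* Multiply (13) by $\psi_l$ and sum. By Lemma 5 and the inequalities $\rho^2<z<\rho$,
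$$|\Theta|\le C\|y\|_\infty+C\sum_{l=0}^Lz^{-l}\big(d^{-\theta}H\rho^l+H^2\rho^{2l}\big)\prec\mu z^{-L}\big((z/\rho)^L+d^{-\theta}\big).$$
The last factor is at most a fixed negative power of $d$. This contradicts (11). ∎

## 6. Concluding remarks

Small overlap makes the exact posterior an approximate solution of the BP equations. Whether BP has a fixed point near it is a separate question of stability, which depends on the number of pools. For packing designs the critical exponent is $1+\gamma_*$. BIBDs lie far below this threshold, which supports their use. Example 2 shows that the threshold can be far above practical design sizes, whereas accurate tests at low prevalence bring its exponent close to $3$.

Several questions remain open. Theorem 1 gives existence and local uniqueness, but it does not prove convergence of a particular message schedule. The designs of Theorem 2 contain clones lying in one, two and $k$ pools, and we have not proved the lower bound with all clones in exactly $k$ pools. We have also not treated the critical case $\kappa=1+\gamma_*$, or the case where $k$ grows with $d$.

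## Appendix A. Proof of Lemma 2

Let $\mathcal J$ be the union of the pools in $A$. Let $\mathcal H$ be generated by $S_{-A}$ and the labels outside $\mathcal J$. For $s\notin A$, define $\Lambda_s'$ like $\Lambda_s$, but ignore the clones of $\mathcal J$ when computing $Z_s$. Put
$$\ell_j=\prod_{s\in\partial j\setminus A}\Lambda_s',\qquad T_r^A=\mu\sum_{j\in r}\ell_j .$$
These variables are $\mathcal H$-measurable.

Fix $j\in\mathcal J$. Given $\mathcal H$ and all other labels, the odds of $X_j=1$ are always $O(\mu)$. They equal $w\ell_j$ unless another positive clone of $\mathcal J$ lies in a pool of $\partial j\setminus A$. At most $k^2\lambda$ clones can cause this exception. Hence, for every $\mathcal I\subseteq\mathcal J\setminus j$,
$$\mathbb P(X_j=1\mid\mathcal H,\ X_{\mathcal I}=0)=\mu\ell_j(1+O(\varepsilon)).\tag{16}$$
Only $O(\lambda)$ clones lie in two pools of $A$. The chain rule therefore gives, for $A'\subseteq A$,
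$$\mathbb P(Z_r=0\text{ for all }r\in A'\mid\mathcal H)=\exp\Big(-\sum_{r\in A'}T_r^A\Big)+O(\varepsilon).\tag{17}$$
By inclusion–exclusion,
$$\mathbb P(S_A=\sigma\mid\mathcal H)=\prod_{r\in A}Q_{T_r^A}(\sigma_r)+O(\varepsilon).\tag{18}$$

A summand of $T_r^A$ differs from the corresponding summand of $T_r$ only if its clone lies in another pool of $A$, or in a pool outside $A$ that contains a positive clone of $\mathcal J$. The number of positive clones in $\mathcal J$ is $O_\prec(1)$, and each affects at most $k\lambda$ summands. Thus $T_r^A-T_r\prec\varepsilon$, and Lemma 1 gives $T_r^A-c\prec\sqrt\varepsilon$.

Set $\tau_r^A=\mathbb E[T_r^A\mid S_{-A}]$. Expand (18) about $\tau^A$ and take the expectation given $S_{-A}$. The linear terms vanish and the remainder is $O_\prec(\varepsilon)$. This proves the displayed formula in (b).

By (18), conditioning additionally on $S_A$ reweights the law on $\mathcal H$ by $1+O_\prec(\sqrt\varepsilon)$. Since $T_r^A-\tau_r^A\prec\sqrt\varepsilon$, it follows that
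$$\tau_r^A=\mathbb E[T_r^A\mid S]+O_\prec(\varepsilon)=\mathbb E[T_r\mid S]+O_\prec(\varepsilon).$$
For $A=\{r\}$, the same expansion of (17) gives $\tau_r=\tau_r^{\{r\}}+O_\prec(\varepsilon)$. This proves (a) and completes (b). Summing (16) over $j\in r$, with $A=\{r\}$ and $\mathcal I=\emptyset$, and taking the expectation given $S_{-r}$ proves (d).

Finally, take $A=\partial j$. Then $X_j$ is independent of $S_{-A}$, so
$$q_j=\frac{p\prod_{s\in A}P_1(S_s)}{\mathbb P(S_A\mid S_{-A})},\qquad \pi_{j\to r}=\frac{p\prod_{s\in A\setminus r}P_1(S_s)}{\mathbb P(S_{A\setminus r}\mid S_{-A})}.$$
Now (c) follows from (b). ∎

## Appendix B. Properties of the exponent $\gamma_*$

Let $J$ be the $k\times k$ matrix with zero diagonal and ones elsewhere. Differentiating $\|f-xJf\|_\gamma$ at $x=0$, uniformly over the unit sphere, gives
$$\beta_\gamma=\lim_{x\downarrow0}x^{-1}\log\|I-xJ\|_\gamma .$$
Thus $\beta_\gamma$ is a logarithmic norm, and by Riesz–Thorin it is convex in $1/\gamma$. Since $g\beta_2=g<1$, convexity proves (a).

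The corresponding limit for the $\ell_\infty$ norm is $k-1$. Hence
$$\beta_\gamma\le\frac2\gamma+\Big(1-\frac2\gamma\Big)(k-1),$$
which gives the lower bounds on $\gamma_*$ in (b). Conversely, the vector $f=(1,-z,\dots,-z)$ with $0<z<1$ gives
$$\beta_\gamma\ge1+\frac{((k-1)z-1)\,(1-(k-1)z^{\gamma-1})}{1+(k-1)z^\gamma}.$$
The right side tends to $(k-1)z$ as $\gamma\to\infty$. Therefore $\gamma_*$ is finite when $(k-1)g>1$. If $k\ge3$ and $\gamma>2$, we can choose $z$ with $z^{\gamma-1}<1/(k-1)<z$. Then $\beta_\gamma>1$, which proves (c). ∎

## Appendix C. Calculation of the mean residual

We prove Lemma 6. The symbol $\doteq$ denotes equality up to $O_\prec(\mu^{3/2})$.

*Decomposition.* Fix $j\in r$ and put $A=\partial j$. Let $\mathbb P^j$ be the law given $X_j=0$, with expectation $\mathbb E^j$. On functions of $S$, its density is $(1-q_j)/(1-p)=1+O(\mu)$. For $s\in A$ define
$$\tau_{s\to j}=-\log\mathbb P^j(Z_s=0\mid S_{-s})=\tau_s+\log(1-\pi_{j\to s}).$$
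By Lemma 2(c), these numbers are within $O_\prec(\mu^2)$ of the solution of (1) at $t=\tau$. Put
$$\Pi_j=\prod_{s\in A\setminus r}U_s(\tau_{s\to j}),\qquad\Pi_j^*=\frac{\mathbb P(S_{-r}\mid X_j=1)}{\mathbb P(S_{-r}\mid X_j=0)},\qquad\xi_j=\log(1+w\Pi_j^*).$$
Then $\xi_j=-\log(1-\pi_{j\to r})=\tau_r-\tau_{r\to j}$, and Lemma 2(c) gives $\Pi_j-\Pi_j^*\prec\mu$. Consequently,
$$R_r\doteq\mu\sum_{j\in r}(\Pi_j-\Pi_j^*)+R_r',\qquad R_r'=\sum_{j\in r}\xi_j-\tau_r .\tag{19}$$
By Lemma 2(d), $R_r'\prec\mu$.

*Three identities.* Because the design is a packing, the pairs $(Z_s,S_s)$ for $s\in A$ are independent under $\mathbb P^j$, and $S_s$ has law $Q_{c-\mu}$. In calculations under $\mathbb P^j$, we define $u,v,h,\chi,\nu$ using $c-\mu$ in place of $c$. This changes them by $O(\mu)$, and changes $\mathbb E^j[h_r(\Pi_j-\Pi_j^*)]$ only by $O_\prec(\mu^2)$.

Put $\Delta_s=\exp(c-\mu-\tau_{s\to j})-1$, so that $\Delta_s=-\delta_s+O_\prec(\mu)$. Direct substitution gives
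$$Q_{\tau_{s\to j}}(S_s)=Q_{c-\mu}(S_s)(1-v_s\Delta_s),\qquad U_s(\tau_{s\to j})=\frac{u_s}{1-v_s\Delta_s}.$$
For $s,s'\in A$ and bounded functions $f$, we have
$$\mathbb E^j[\Delta_sf(S_{A\setminus s})]=0,\tag{20}$$
$$\mathbb E^j[h_s\mid S_{-s}]=\chi-\nu\Delta_s,\tag{21}$$
$$\mathbb E^j[f(S_A)\Delta_s\Delta_{s'}]\doteq\mathbb E^j[f(S_A)]\,\Gamma_{ss'}.\tag{22}$$
Identity (20) holds because $\Delta_s=\mathbb E^j[e^{c-\mu}1_{Z_s=0}-1\mid S_{-s}]$ and $Z_s$ is independent of $S_{A\setminus s}$. Identity (21) holds because $S_s$ has conditional law $Q_{\tau_{s\to j}}$. For (22), replace $\mathbb P^j$ by $\mathbb P$ and $\Delta_s$ by $c-\tau_s^A$. Lemma 2(b) then gives $\mathbb E[f\mid S_{-A}]=\mathbb E^jf+O_\prec(\sqrt\mu)$.

*The first term of (19).* From now on, $s$ and $s'$ range over $A\setminus r$. With $\mathbf u=\prod_su_s$,
$$\Pi_j\doteq\mathbf u\Big(1+\sum_sv_s\Delta_s+\sum_sv_s^2\Delta_s^2+\sum_{\{s,s'\}}v_sv_{s'}\Delta_s\Delta_{s'}\Big).$$
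Multiply by $h_r$ and apply $\mathbb E^j$. The constant term gives $\chi$. By (21), (20) and (22), the linear term for $s$ gives $-\chi\nu\Gamma_{ss}$. It cancels the term $\chi\nu\Gamma_{ss}$ coming from $v_s^2\Delta_s^2$. Hence
$$\mathbb E^j[h_r\Pi_j]\doteq\chi+\chi^3\sum_{\{s,s'\}}\Gamma_{ss'}.$$
Since $\Pi_j^*=\mathbf u(1+\sum_sv_s\Delta_s)+O_\prec(\mu)$, identities (20) and (22) give
$$\mathbb E^j[\Delta_r\Pi_j^*]\doteq\chi\sum_s\Gamma_{rs}.\tag{23}$$
The variable $\Pi_j^*$ depends only on $S_{-r}$, and $\mathbb E^j\Pi_j^*=1$. By (21), $\mathbb E^j[h_r\Pi_j^*]=\chi-\nu\,\mathbb E^j[\Delta_r\Pi_j^*]$. Subtracting and returning to $\mathbb P$, we obtain
$$\mathbb E[h_r(\Pi_j-\Pi_j^*)]\doteq\chi\nu\sum_s\Gamma_{rs}+\chi^3\sum_{\{s,s'\}}\Gamma_{ss'}.\tag{24}$$

*The second term of (19).* The variable $R_r'$ depends only on $S_{-r}$, and $\mathbb E[h_r\mid S_{-r}]=\chi+O_\prec(\sqrt\mu)$. Thus $\mathbb E[h_rR_r']\doteq\chi\,\mathbb ER_r'$.

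Expand the exact identities $\mathbb Ee^{-\xi_j}=e^{-\mu}$ and $\mathbb Ee^{-\tau_r}=e^{-c}$ to second order. Using $\delta_r=\sum_{j\in r}(\xi_j-\mu)+O_\prec(\mu)$, we get
$$\mathbb ER_r'\doteq\frac12\Big(\sum_{j\in r}\mathbb E(\xi_j-\mu)^2-\mathbb E\delta_r^2\Big)\doteq-\frac12\sum_{j\in r}\mathbb E\big[(\delta_r-\xi_j+\mu)(\xi_j-\mu)\big].$$
In the summand for $j$,
$$\delta_r-\xi_j+\mu=-\log(1+\Delta_r)\doteq-\Delta_r+\tfrac12\Delta_r^2,\qquad \xi_j-\mu=\mu(\Pi_j^*-1)+O(\mu^2).$$
We have $\mathbb E^j\Delta_r=0$ by (20), and $\mathbb E^j[\Delta_r^2(\Pi_j^*-1)]\doteq0$ by (22). By (23), the summand therefore equals $-\mu\chi\sum_s\Gamma_{rs}+O_\prec(\mu^{5/2})$. Hence
$$\mathbb E[h_rR_r']\doteq\frac{\mu\chi^2}2\sum_{j\in r}\sum_{s\in\partial j\setminus r}\Gamma_{rs}.$$
Together with (19) and (24), this proves Lemma 6. ∎
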